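\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E\,}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bA}{\mathbf A}\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\MS}{\mathbf M_{\mathbf S}}
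\newcommand{\cJ}{\mathcal J}
\newcommand{\pto}{\xrightarrow{p}}

\title{Selecting the Number of Linear Non-Gaussian Components via Rotation and Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear non-Gaussian component analysis (LNGCA) separates non-Gaussian components from Gaussian noise and ranks them by likelihood. The number of components is usually chosen with asymptotic or resampling approximations. We give a rule that overestimates this number with probability at most $\alpha$ in finite samples. The observations are rotated in blocks, each rotated observation is regressed on nonlinear functions of earlier ones, and the resulting eigenvalues are referred to Wilks' distribution. The guarantee requires iid Gaussian noise independent of the signal. It allows arbitrary signals, an unknown noise covariance, and predictors learned by any algorithm.

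The guarantee costs nothing on the exponential scale. Consider $n$ iid observations from the LNGCA model in dimension $o(n)$, with a fixed number of components having fixed laws of finite variance and negentropies $J_1\ge J_2\ge\cdots$. A single tuning makes the $q$th eigenvalue converge to $1-e^{-2J_q}$. It gives the $p$-value for ``at most $k$ components'' the exponent $\sum_{q>k}J_q$, which no valid test exceeds even if the mixing matrix and source laws are known. This tuning is an asymptotic construction with very long blocks.

A second test is valid in finite samples for stationary Gaussian noise on a periodic lattice, with completely unknown covariance. In fixed dimension it is consistent for deterministic images, provided that no linear combination of them has a Gaussian limiting histogram and no frequency dominates.
\end{abstract}

\section{Introduction}

The LNGCA model of \citet{risk} is
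\begin{equation}\label{eq:lngca}
 x=\mu+\MS S+\bM_{\bN}N,
\end{equation}
where $x\in\R^T$ is observed, $S\in\R^Q$ has independent non-Gaussian coordinates with mean zero and variance one, $N\in\R^{T-Q}$ is standard normal and independent of $S$, and $\bM=[\MS,\bM_{\bN}]$ is invertible. Their estimator, likelihood component analysis (LCA), ranks the latent components by marginal likelihood. It can therefore retain signals of small variance that principal component analysis would remove. At the population level the ranking is by negentropy,
\[
 J_q=\mathrm{KL}\{\text{law of }S_q\,\|\,N(0,1)\},
\]
since $\E\log f_q(S_q)=J_q-\frac12\log(2\pi e)$ when $S_q$ has density $f_q$.

The ranking does not say where to stop, and \citet{risk} left the choice of $Q$ open. There are three obstacles. The hypothesis $Q\le k$ has $k$ unknown distributions as nuisance parameters. The fitted likelihood comes from a non-convex search, which may miss the maximum and which finds apparent structure in pure noise. Finally, in functional magnetic resonance imaging (fMRI), the sources are images and the noise is spatially correlated. In the simulations of \citet{risk}, such noise produced spurious components that could outrank true ones.

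We prove three results.
\begin{enumerate}
\item For iid Gaussian noise independent of an otherwise arbitrary signal, the problem reduces to a multivariate analysis of variance with an exact Wishart pivot. This gives a finite-sample lower confidence bound for $Q$ and an exact confidence set for the span of $\MS$ (Theorem~\ref{thm:exact}).
\item For iid samples from \eqref{eq:lngca} with fixed $Q$, fixed source laws and $T=o(n)$, one tuning makes the eigenvalues of this analysis estimate the negentropies. The tests then have the largest possible Bahadur exponent for every $k<Q$ (Theorems~\ref{thm:spectrum} and~\ref{thm:optimal}). Neither densities nor moments beyond the second are needed.
\item For stationary Gaussian noise on a periodic lattice, a finite-sample bound for $Q$ is available with no knowledge of the noise covariance (Theorem~\ref{thm:spatial}). For this test we prove consistency with fixed $T$ under mild conditions on the images and the spectrum, but not optimality.
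\end{enumerate}

\subsection{Motivation for rotation and prediction}

Take two observations $x,x'$ and form $v=(4x+3x')/5$ and $u=(4x'-3x)/5$. The Gaussian parts of $u$ and $v$ are independent, whatever their covariance. A non-Gaussian component of $u$, on the other hand, can be partly predicted from $v$. An algorithm may thus examine $v$ as aggressively as it likes, and it will predict the noise in $u$ only by chance. Counting non-Gaussian components becomes counting predictable directions, which is a rank problem in linear regression.

One rotation exposes only part of the non-Gaussianity. We iterate it so that, in the limit, a fraction $1-e^{-2J_q}$ of the variance of the $q$th component becomes predictable. The likelihood ordering of LCA is then an ordering by explained variance. Moreover, Wilks' statistic converts this fraction back into $J_q$, which is all the evidence that the component carries.

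\subsection{Relation to other methods}

\citet{virta} suggested sequential normality tests for choosing $Q$. \citet{nordhausen} derived asymptotic and bootstrap tests from a matrix of fourth moments. Their theory is for fixed dimension and assumes that every signal direction has nonzero excess kurtosis. \citet{jin} proposed resampling with synthetic Gaussian components and noted that multiple testing over $k$ needed further study. \citet{zhao} used spatially correlated synthetic noise. These calibrations are approximate. We know of no earlier test for $Q$ that combines finite-sample validity with an optimal exponent, or that is valid in finite samples under unknown spatial covariance. Universal inference \citep{wasserman} is a general route to finite-sample tests, but it requires an upper bound on the null likelihood, which is unbounded over unrestricted sources. \citet{auddy} treat estimation of the mixing matrix in high dimension under kurtosis and higher-moment conditions.

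Several ingredients come from elsewhere. \citet{dharamshi} rotate the rows of a data matrix to split Gaussian data with unknown covariance. Characterizations of normality by regression of one linear form on another are classical \citep{kagan}. So are likelihood ratio tests of rank \citep{anderson} and bounds on their null distributions \citep{schott}. Entropy lower bounds on nonlinear prediction error go back to \citet{kanter} and \citet{shepp}. We need an inequality in the opposite direction, for rotations that do not depend on the source law. Its proof borrows recursive two-by-two mixing from \citet{arikan} and the identification of a Gaussian limit by rotating two copies from \citet{geng}. The upper bound on the exponent is the standard argument of \citet{bahadur} and \citet{ragha}. Our spatial test uses the independence of Fourier coefficients that underlies surrogate data \citep{prichard}, and its population version is an instance of the identity used by \citet{blanchard}.

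Section~\ref{sec:exact} defines the test, and Section~\ref{sec:optimal} gives the optimal tuning. Section~\ref{sec:spatial} treats spatially correlated noise. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Supplement.

\section{A Finite-Sample Test}\label{sec:exact}

Validity holds in a larger model than \eqref{eq:lngca}.

\begin{assumption}\label{as:white}
For $i=1,\dots,n$, $x_i=\mu+\MS s_i+e_i$, where $\MS\in\R^{T\times Q}$ has rank $Q$ and $0\le Q\le T$. The $e_i$ are iid $N(0,\Psi)$ and independent of $(s_1,\dots,s_n)$. Also $b^\top\Psi b>0$ for every $b\ne0$ with $\MS^\top b=0$.
\end{assumption}

This covers LNGCA and noisy independent component analysis. The signals may be deterministic, heavy tailed, or dependent across coordinates and observations.

\medskip
\noindent\textbf{Algorithm 1.} Fix a pilot size $n_0$, an $L\times L$ orthogonal matrix $\bO$, a number of blocks $B$ with $n_0+LB\le n$, and an integer $d\ge1$. Put $m=Ld$ and $\nu=L(B-1-d)$, and require $\nu\ge T$.
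\begin{enumerate}
\item Set aside $n_0$ observations as a pilot sample. Arrange the next $LB$ in blocks $(x_{b1},\dots,x_{bL})$, $b=1,\dots,B$.
\item For $j=1,\dots,L$, let $\bV_j$ be the $B\times T$ matrix whose $b$th row is $\sum_lO_{jl}x_{bl}^\top$.
\item For each $j$, choose a $B\times B$ orthogonal projection $\bP_j$ of rank $d$ with $\bP_j\bm1=0$. It may be any measurable function of the pilot sample and $\bV_1,\dots,\bV_{j-1}$.
\item With $\bC=\bI-\bm1\bm1^\top/B$, form
\[
 \bH=\sum_j\bV_j^\top\bP_j\bV_j,\qquad \bG=\sum_j\bV_j^\top\bC\bV_j .
\]
Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $\bG^{-1}\bH$, with eigenvectors $\hat w_q$ scaled so that $\hat w_q^\top\bG\hat w_q=n$. If $\bG$ is singular, set all $\lambda_q=0$.
\end{enumerate}

For example, one can run LCA on the pilot sample, take $L=2$, and let $\bP_2$ project onto centered spline functions of the estimated components of $\bV_1$.

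Let $F_p$ be Wilks' distribution function, that of a product of independent $\mathrm{Beta}\{(\nu-i+1)/2,m/2\}$ variables, $i=1,\dots,p$. For $\alpha\in(0,1)$, define $p_T=1$ and
\begin{equation}\label{eq:pk}
 p_k=F_{T-k}\Big\{\prod_{q>k}(1-\lambda_q)\Big\}\quad(0\le k<T),\qquad
 \widehat Q_\alpha=\min\{k:p_k>\alpha\}.
\end{equation}

\begin{thm}\label{thm:exact}
Suppose Assumption~\ref{as:white}. For every tuning of Algorithm~1:
\begin{enumerate}
\item[(i)] If $\bA$ is a fixed matrix of full column rank with $\MS^\top\bA=0$, then $\bA^\top\bH\bA$ and $\bA^\top(\bG-\bH)\bA$ are independent central Wishart matrices with scale $\bA^\top\Psi\bA$ and degrees of freedom $m$ and $\nu$.
\item[(ii)] $P(p_k\le\alpha)\le\alpha$ for every $k\ge Q$, and $P(\widehat Q_\alpha>Q)\le\alpha$.
\end{enumerate}
\end{thm}

No correction for multiple testing is needed. A poor local maximum in the pilot fit, or a wrong number of fitted components, affects only power. Part (i) also gives a confidence set. Retain a proper subspace of $\R^T$ if a basis $\bA\in\R^{T\times p}$ of its orthogonal complement satisfies
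\[
 F_p\big[\det\{\bA^\top(\bG-\bH)\bA\}/\det(\bA^\top\bG\bA)\big]>\alpha.
\]
When $Q<T$, the span of $\MS$ is retained with probability exactly $1-\alpha$.

\section{Optimal Tuning for LNGCA}\label{sec:optimal}

\begin{assumption}\label{as:lngca}
The $x_i$ are iid from \eqref{eq:lngca}. The number $Q\ge1$ and the laws of $S_1,\dots,S_Q$ do not depend on $n$, and they are labeled so that $\infty\ge J_1\ge\dots\ge J_Q>0$. The dimension satisfies $T/n\to0$, and $\mu$ and $\bM$ may vary arbitrarily with $n$.
\end{assumption}

\subsection{Rotations and predictors}

Let $\bO_0=(1)$. Given $\bO_r$ of size $L=L_r$, we define $\bO_{r+1}$ by its action on $L_{r+1}=2L(2L-1)$ inputs. Divide the inputs into consecutive segments of length $2L$, one for each shift $\tau=-(L-1),\dots,L-1$, and process the segments in turn. Apply $\bO_r$ to the two halves of the segment, obtaining $A_1,\dots,A_L$ and $A'_1,\dots,A'_L$. Then run through the integers $i$ in increasing order. If both $A_i$ and $A'_{i+\tau}$ exist, output
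\begin{equation}\label{eq:pair}
 c_1A_i+c_2A'_{i+\tau}\quad\text{and then}\quad c_1A'_{i+\tau}-c_2A_i,\qquad(c_1,c_2)=(4/5,3/5).
\end{equation}
If only one of them exists, output it unchanged. This map is orthogonal.

A \emph{predictor} at level $r$ is a list $g=(g_1,\dots,g_{L_r})$ of functions $g_j:\R^{j-1}\to\R$. Its residuals on an output vector $v$ are $v_j-g_j(v_{<j})$. It \emph{lifts} to level $r+1$ as follows: predict each output by the expression defining that output, with $A_i$ replaced by $g_i(A_{<i})$ and $A'_j$ by $g_j(A'_{<j})$. These arguments are linear functions of earlier outputs. The residuals of the lifted predictor are an orthogonal transformation of the level-$r$ residuals, and the transformation does not depend on $g$.

For each $r$, enumerate the predictors whose entries are trigonometric polynomials with rational frequencies and coefficients. Let $\mathcal G_a$ consist of the first $a$ predictors at each level $r=1,\dots,a$, lifted to level $a$.

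\subsection{The tuning}

Take
\[
 n_0=\lceil\sqrt{nT}\rceil,\qquad \bO=\bO_a,\qquad B=\lfloor(n-n_0)/L_a\rfloor,\qquad d=a^2(3a)^a,
\]
where $a=a_n\to\infty$ slowly enough that $mT/n\to0$. One choice is the largest $a$ with $m\le\sqrt{n/T}$. Then $\nu/n\to1$.

Let $\hat\mu$ and $\widehat\Sigma$ be the pilot mean and covariance. Let $\hat\varphi$ be the empirical characteristic function of the whitened pilot observations $\widehat\Sigma^{-1/2}(x_i-\hat\mu)$. Among subspaces $\mathcal N$ of dimension $\max(T-a,0)$, choose one minimizing
\begin{equation}\label{eq:pilot}
 \sup_{t\in\mathcal N,\ \|t\|\le1}\big|\hat\varphi(t)-e^{-\|t\|^2/2}\big|.
\end{equation}
Take a $1/a$-net of the unit sphere of $\mathcal N^\perp$ with at most $(3a)^a$ points, and let $\mathcal W$ be its image under $\widehat\Sigma^{-1/2}$.

Subtract $\hat\mu$ from the remaining observations, and write $v_{bj}^\top$ for the rows of $\bV_j$. Choose $\bP_j$ so that its range contains the centered versions of the at most $d$ vectors
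\[
 \big\{g_j(w^\top v_{b1},\dots,w^\top v_{b,j-1})\big\}_{b=1}^B,\qquad w\in\mathcal W,\ g\in\mathcal G_a .
\]
We call this the \emph{universal tuning}. It does not use $Q$, $\bM$ or the source laws.

\subsection{Eigenvalues and error exponents}

\begin{thm}\label{thm:spectrum}
Suppose Assumption~\ref{as:lngca} and use the universal tuning. In operator norm,
\begin{align*}
 n^{-1}\bM^{-1}\bG\bM^{-\top}&=\bI+o_p(1),\\
 n^{-1}\bM^{-1}\bH\bM^{-\top}&=\diag(1-e^{-2J_1},\dots,1-e^{-2J_Q},0,\dots,0)+o_p(1).
\end{align*}
Hence $-\frac12\log(1-\lambda_q)\pto J_q$ for $q\le Q$, and the remaining eigenvalues tend to zero uniformly in probability. If $J_q$ differs from the other negentropies, the absolute correlation of $\hat w_q^\top x$ with $S_q$, for a new observation $x$, tends to one in probability.
\end{thm}

A single eigendecomposition thus estimates the negentropies and, in the absence of ties, recovers the components in the LCA order. The solutions for different numbers of components are nested by construction.

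Put $\cJ_k=\sum_{q=k+1}^QJ_q$. Let $P_k$ be the law of the data when $S_{k+1},\dots,S_Q$ are replaced by independent standard normal variables. This is an LNGCA model with $k$ components.

\begin{thm}\label{thm:optimal}
Suppose Assumption~\ref{as:lngca} and let $k<Q$.
\begin{enumerate}
\item[(i)] With the universal tuning, $-n^{-1}\log p_k\pto\cJ_k$.
\item[(ii)] Let $p_n^*$ be any statistics with $P_k(p_n^*\le\alpha)\le\alpha$ for all $\alpha$. Then $P(-n^{-1}\log p_n^*\ge\kappa)\to0$ for every $\kappa>\cJ_k$.
\end{enumerate}
\end{thm}

The competitor in (ii) may know $\bM$ and the source laws, and it need only be valid at one null distribution. Our test is valid at every distribution in Assumption~\ref{as:white} with at most $k$ components, and it reaches the same exponent. The theorem also determines how many components can be claimed at a given error exponent.

\begin{cor}\label{cor:select}
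Suppose Assumption~\ref{as:lngca}. Let $\kappa\in(0,\infty)$ differ from all the $\cJ_k$, and put $\alpha_n=e^{-n\kappa}$ and $Q_\kappa=\min\{k:\cJ_k<\kappa\}$. With the universal tuning, $P(\widehat Q_{\alpha_n}=Q_\kappa)\to1$. Any rule $\widetilde Q$ that overestimates with probability at most $\alpha_n$ in every LNGCA model, including the purely Gaussian one, satisfies $P(\widetilde Q\le Q_\kappa)\to1$.
\end{cor}

In particular, $Q$ can be estimated consistently with overestimation probability at most $e^{-n\kappa}$ when $\kappa<J_Q$, and it cannot when $\kappa>J_Q$.

\section{Spatially Correlated Noise}\label{sec:spatial}

Now index the observations by a periodic lattice $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_\ell}$ with $n$ sites. Stack them as the rows of $\bX\in\R^{n\times T}$.

\begin{assumption}\label{as:stationary}
$\bX=\bm1\mu^\top+\bS\MS^\top+\bE$, where $\MS\in\R^{T\times Q}$ has rank $Q$. The rows of $\bE$ form a centered stationary Gaussian field independent of the arbitrary matrix $\bS\in\R^{n\times Q}$.
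\end{assumption}

The covariance of the field need not be separable, smooth or of short range. A general rotation of the sites no longer produces independent noise, but a division of the frequencies does.

For each nonzero pair of frequencies $\pm\omega$, let $\Pi_\omega$ project $\R^n$ onto the span of the corresponding sine and cosine. Draw independent fair signs $\sigma_\omega$, and put
\[
 \bV=\sum_{\sigma_\omega=1}\Pi_\omega\bX,\qquad \bU=\sum_{\sigma_\omega=-1}\Pi_\omega\bX .
\]
From $\bV$ and the signs, compute by any method a matrix $\bW$ with $T$ rows and a positive semidefinite $n\times n$ matrix $\bK$. For example, $\bW$ may contain LCA directions, and $\bK$ may be the Gram matrix of nonlinear features of the rows of $\bV\bW$. Define
\[
 \bR=\bW^\top\bU^\top\bK\bU\bW,\qquad
 \zeta=\sum_{\sigma_\omega=-1}\|\bK^{1/2}\Pi_\omega\bX\bW\|_F^2 .
\]
With the eigenvalues of $\bR$ in decreasing order and $0/0=0$, let
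\[
 \tilde p_k=\min\Big[1,\ 2\exp\Big\{-\frac1{2\zeta}\sum_{q>k}\lambda_q(\bR)\Big\}\Big].
\]
The next assumption is used only for power.

\begin{assumption}\label{as:image}
(i) $\ell$, $T$, $\MS$ and the covariance $\Psi$ of a row of $\bE$ are fixed. (ii) $\bS$ is deterministic with centered columns. The empirical law of its rows converges, weakly and in second moments, to the law of a vector $S$ of which no nonzero linear combination is Gaussian or constant. (iii) $b_n=\max_\omega\|\Pi_\omega\bS\|_F^2+\|\Cov(\operatorname{vec}\bE)\|\log n$ is $o(n)$.
\end{assumption}

\begin{thm}\label{thm:spatial}
Suppose Assumption~\ref{as:stationary}.
\begin{enumerate}
\item[(i)] For every $n$, $T$ and $k\ge Q$, $P(\tilde p_k\le\alpha)\le\alpha$. Hence $\min\{k:\tilde p_k>\alpha\}$ exceeds $Q$ with probability at most $\alpha$.
\item[(ii)] Suppose also Assumption~\ref{as:image}. Take $\bW=\bI$ and $K_{ii'}=\exp(-2\|v_i-v_{i'}\|^2)$, where the $v_i$ are the rows of $\bV$. There is $c>0$ such that $P(\tilde p_k\le e^{-cn/b_n})\to1$ for every $k<Q$.
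\end{enumerate}
\end{thm}

The ratio $n/b_n$ acts as an effective sample size. By part (i), the probability that patterns produced by stationary Gaussian noise inflate the count beyond $Q$ is at most $\alpha$, however large their fitted likelihood.

\section{Discussion}\label{sec:discussion}

Under Assumption~\ref{as:lngca}, the criterion by which LCA ranks a component has two further meanings. It determines the share of the component's variance that rotation makes predictable. It is also the component's contribution to the best exponent for testing the number of components.

The results have several limits. The finite-sample guarantees are lower confidence bounds for $Q$, and they may be conservative. They rely on Gaussian noise, so any preprocessing must preserve that property. The block lengths $L_r=1,2,12,552,\dots$ grow doubly exponentially, and we give no rate in Theorem~\ref{thm:spectrum}. Short blocks remain valid but need not be optimal, and we have not studied their power numerically.

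The search \eqref{eq:pilot} is not claimed to be tractable when $T$ is large. It enters the proofs only through Lemma~\ref{lem:pilot}, so any consistent estimator of the unmixing vectors can replace it, with both signs of each vector placed in $\mathcal W$. For fixed $T$ the search is eventually vacuous. We have not determined the optimal exponent for growing $Q$, for $T$ proportional to $n$, or under unknown spatial covariance.

\appendix
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proofs}

We count constants as Gaussian and use two classical facts. First, a law whose characteristic function agrees near zero with a Gaussian one has Gaussian moments and is therefore Gaussian. Second, independent summands of a Gaussian variable are Gaussian (Cram\'er's theorem).

\subsection{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition on all the $s_i$ and on the pilot sample. Let $\bE_j$ be the noise part of $\bV_j$. Because $\bO$ is orthogonal, the rows of $\bE_1,\dots,\bE_L$ are iid $N(0,\Psi)$. The contribution of $\mu$ to $\bV_j$ is the same in every row, so $\bC\bV_j\bA=\bC\bE_j\bA$.

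Choose orthonormal bases of the ranges of $\bP_j$ and $\bC-\bP_j$, as functions of $\bE_1,\dots,\bE_{j-1}$. Given those matrices, the coordinates of $\bE_j\bA$ in the two bases are $d$ and $B-1-d$ iid $N(0,\bA^\top\Psi\bA)$ vectors. This conditional law does not depend on the past, so the vectors are also independent across $j$. The two matrices in (i) are the sums of their outer products. This proves (i).

For $Q\le k<T$, take such an $\bA$ with $T-k$ columns. Let $\theta_1\ge\dots\ge\theta_{T-k}$ be the eigenvalues of $(\bA^\top\bG\bA)^{-1}\bA^\top\bH\bA$. By (i), $\prod_j(1-\theta_j)$ has distribution function $F_{T-k}$ \citep[Section~8.4]{anderson}. The Courant--Fischer theorem gives $\lambda_{k+j}\le\theta_j$. Thus $p_k$ is at least a uniform random variable. Finally, $\widehat Q_\alpha>Q$ implies $p_Q\le\alpha$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:optimal}}

Let $Y$ be a centered real variable with finite variance. Apply $\bO_r$ to $L_r$ iid copies of $Y$, and call the outputs $A_j$. Define
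\[
 \xi_j=A_j-\E(A_j\mid A_{<j}),\qquad D_r(Y)=L_r^{-1}\sum_j\E\xi_j^2 .
\]

\begin{lemma}\label{lem:predict}
If $S$ has mean zero, variance one and negentropy $J\le\infty$, then $\lim_rD_r(S)\le e^{-2J}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the gain from one level.} Consider a general $Y$, and write $L=L_r$. When $A_i$ is paired with $A'_j$ in \eqref{eq:pair}, the earlier outputs of the segment generate the same $\sigma$-field as $(A_{<i},A'_{<j})$. Earlier segments are independent of this one. The two prediction errors are therefore $c_1\xi_i+c_2\xi'_j$ and $c_1\xi'_j-c_2\xi_i-\gamma_{ij}$, where
\[
 \gamma_{ij}=\E(c_1\xi'_j-c_2\xi_i\mid c_1\xi_i+c_2\xi'_j,\ A_{<i},\ A'_{<j}).
\]
Their variances sum to $\E\xi_i^2+\E\xi_j^2-\E\gamma_{ij}^2$. Unpaired outputs keep their prediction errors. Each pair $(i,j)$ occurs for exactly one shift, so
\begin{equation}\label{eq:gain}
 D_r-D_{r+1}=\frac{\sum_{i,j}\E\gamma_{ij}^2}{2L(2L-1)}\ge\frac1{4L^2}\sum_{i,j}\E\gamma_{ij}^2 .
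\end{equation}
In particular, $D_r$ decreases to a limit $D_\infty$.

Let $\pi_r$ be the conditional law of $\xi_I$ given $(I,A_{<I})$, where $I$ is an independent uniform index. It is a random centered probability measure. Let $\pi'_r$ be an independent copy, and define
\[
 \Delta_t(\rho,\rho')=\iint(c_1y'-c_2y)\,e^{\mathrm it(c_1y+c_2y')}\rho(dy)\rho'(dy').
\]
Given indices $i,j$ and the two pasts, $|\Delta_t(\pi_r,\pi'_r)|\le\E(|\gamma_{ij}|\mid A_{<i},A'_{<j})$. By \eqref{eq:gain},
\begin{equation}\label{eq:delta}
 \E|\Delta_t(\pi_r,\pi'_r)|^2\le4(D_r-D_{r+1})\to0 .
\end{equation}

\emph{Step 2: the conditional laws become Gaussian.} The squares of all unit-norm linear combinations of iid copies of $Y$ are uniformly integrable. To see this, split $Y$ into a bounded centered part, whose combinations have bounded fourth moments, and a centered part of small variance. Conditional expectation preserves uniform integrability, so the $\xi_j^2$ are uniformly integrable over all $r$ and $j$.

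Hence $\sup_r\E\int\Phi(y^2)\,\pi_r(dy)<\infty$ for some increasing convex superlinear $\Phi\ge0$. The sets $\{\rho:\int\Phi(y^2)\,d\rho\le C\}$ are compact in the Wasserstein metric $W_2$. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that $\pi_r\to\pi$ almost surely in $W_2$. Uniform integrability gives $\E\int y^2\,d\pi=D_\infty$.

Each $\Delta_t$ is $W_2$-continuous. By \eqref{eq:delta}, $\Delta_t(\rho,\rho')=0$ for all $t$ and all $\rho,\rho'$ in the support of the law of $\pi$. Let $u_\rho$ be the derivative of the log characteristic function of $\rho$, defined near zero. For small $t\ne0$, the identity becomes
\[
 \frac{u_\rho(c_1t)}{c_1t}=\frac{u_{\rho'}(c_2t)}{c_2t}.
\]
Letting $t\to0$ shows that $\rho$ and $\rho'$ have the same variance, which must be $D_\infty$. Taking $\rho'=\rho$ shows that $u_\rho(t)/t$ is unchanged when $t$ is multiplied by $3/4$. Iterating gives $u_\rho(t)=-D_\infty t$ near zero. Thus $\pi=N(0,D_\infty)$ almost surely.

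\emph{Step 3: the limiting variance.} Take $Y=S+\epsilon Z$, with $Z$ an independent standard normal variable. Its differential entropy $h(Y)$ is finite. Orthogonal invariance and the chain rule give $h(Y)=\E h(\pi_r)$ for every $r$.

The $j$th rotated copy of $Z$ is independent of $A_{<j}$ and of all the copies of $S$. Therefore $\pi_r$ is a convolution with $N(0,\epsilon^2)$. Its density $f_r$ is at most $C=(2\pi\epsilon^2)^{-1/2}$, and its characteristic function is bounded by $e^{-\epsilon^2t^2/2}$. By Fourier inversion, $f_r$ converges pointwise along the subsequence to the density of $N\{0,D_\infty(Y)\}$. Fatou's lemma, applied to $f_r\log(C/f_r)\ge0$, gives $h(Y)\ge\frac12\log\{2\pi eD_\infty(Y)\}$.

A predictor of the rotated $Y$ that sees the pasts of the rotated $S$ and $Z$ separately has optimal error $D_r(S)+\epsilon^2$. Hence $D_r(S)\le D_r(Y)$, and
\[
 D_\infty(S)\le\frac{e^{2h(Y)}}{2\pi e}
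 =\exp\big[\epsilon^2-2\,\mathrm{KL}\{\text{law of }Y\,\|\,N(0,1)\}\big].
\]
Let $\epsilon\to0$ and use the lower semicontinuity of relative entropy.
\end{proof}

\begin{lemma}\label{lem:tail}
If $0<\epsilon<1$, $p\le\epsilon\nu/2$ and $\epsilon\nu\ge4$, then $F_p(u)\le u^{(1-\epsilon)\nu/2}e^{2mp/\epsilon}$ for $u\in[0,1]$.
\end{lemma}

\begin{proof}
Put $\eta=(1-\epsilon)\nu/2$ and $\beta_i=(\nu-i+1)/2$, so that $\beta_i-\eta\ge\epsilon\nu/4\ge1$. If $Y_i$ is $\mathrm{Beta}(\beta_i,m/2)$, then
\[
 \log\E Y_i^{-\eta}=\int_0^{m/2}\!\!\int_0^\eta(\log\Gamma)''(\beta_i-\eta+y+z)\,dy\,dz\le\frac{2m}{\epsilon},
\]
because $(\log\Gamma)''(y)\le2/y$ for $y\ge1$. Apply Markov's inequality to $\prod_iY_i^{-\eta}$.
\end{proof}

\begin{lemma}\label{lem:change}
Suppose Assumption~\ref{as:lngca}. For $\mathcal I\subset\{1,\dots,Q\}$, let $P^{\mathcal I}$ be the law of the data when the sources in $\mathcal I$ are replaced by independent standard normal variables. If $\kappa>\sum_{q\in\mathcal I}J_q$ and $P^{\mathcal I}(\mathcal A_n)\le e^{-n\kappa}$ for large $n$, then $P(\mathcal A_n)\to0$.
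\end{lemma}

\begin{proof}
Choose $\kappa'$ strictly between $\sum_{\mathcal I}J_q$ and $\kappa$. By the law of large numbers, $P(dP/dP^{\mathcal I}>e^{n\kappa'})\to0$. Thus $P(\mathcal A_n)\le e^{n(\kappa'-\kappa)}+o(1)$.
\end{proof}

In the rest of this subsection we use the coordinates $\bM^{-1}(x-\mu)$, so that $x=(S,N)$. This changes the whitened pilot data only by an orthogonal transformation, and the arguments apply to any minimizer of \eqref{eq:pilot} and any net.

For any sample size $n'$ with $T/n'\to0$, we have
\begin{equation}\label{eq:cov}
 \Big\|\frac1{n'}\sum_{i\le n'}x_ix_i^\top-\bI\Big\|\pto0,\qquad
 \Big\|\frac1{n'}\sum_{i\le n'}x_i\Big\|\pto0 .
\end{equation}
Indeed, the signal block obeys the law of large numbers. The noise block is a normalized Wishart matrix, within $O_p(\sqrt{T/n'})$ of the identity. The cross block has expected squared Frobenius norm at most $QT/n'$, and the mean has expected squared norm $T/n'$.

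\begin{lemma}\label{lem:pilot}
Under Assumption~\ref{as:lngca}, the distance from $\mathcal W$ to the $q$th coordinate vector tends to zero in probability for each $q\le Q$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $x$, which is $1$-Lipschitz. Symmetrization and the contraction inequality give
\[
 \E\sup_{\|t\|\le2}\Big|\frac1{n_0}\sum_{i\le n_0}e^{\mathrm it^\top x_i}-\varphi(t)\Big|\le C\sqrt{T/n_0}\to0 .
\]
With \eqref{eq:cov}, this yields $\sup_{\|t\|\le1}|\hat\varphi(t)-\varphi(t)|\pto0$. Once $a\ge Q$, some candidate subspace in \eqref{eq:pilot} consists of noise directions. The selected $\mathcal N$ therefore satisfies
\[
 \sup_{t\in\mathcal N,\ \|t\|\le1}|\varphi(t)-e^{-\|t\|^2/2}|\pto0.
\]

Let $u\in\mathcal N$ be a unit vector whose first $Q$ coordinates form the vector $\beta$. The last supremum is at least $e^{-1/2}\delta(\beta)$, where
\[
 \delta(\beta)=\sup_{|z|\le1}\big|\E e^{\mathrm iz\beta^\top S}-e^{-z^2\|\beta\|^2/2}\big|.
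\]
The function $\delta$ is continuous on the unit ball of $\R^Q$ and does not depend on $n$. If $\delta(\beta)=0$, then $\beta^\top S$ is Gaussian, so $\beta=0$ by Cram\'er's theorem. By compactness, $\|\beta\|\pto0$ uniformly over $u$. Thus the projection of the $q$th coordinate vector on $\mathcal N$ tends to zero. The claim follows because the net has mesh $1/a\to0$ and $\|\widehat\Sigma-\bI\|\pto0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
\emph{The matrix $\bG$.} Since $\bC$ removes any common shift of the observations, $\bG$ can be computed without subtracting $\hat\mu$. It equals $\sum_{b,l}x_{bl}x_{bl}^\top$ minus a positive semidefinite centering term with expected trace $LT=o(n)$. As $LB/n\to1$, \eqref{eq:cov} gives $\|\bG/n-\bI\|\pto0$.

\emph{The noise blocks of $\bH$.} By Theorem~\ref{thm:exact}, the noise block of $\bH$ has expected trace at most $mT=o(n)$. Since $0\preceq\bH\preceq\bG$, the Cauchy--Schwarz inequality shows that the cross block has norm $o_p(n)$.

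Let $\Theta$ be the $Q\times Q$ signal block of $(\bG-\bH)/n$. It remains to prove that $\Theta\pto\Theta_*=\diag(e^{-2J_1},\dots,e^{-2J_Q})$.

\emph{Upper bound.} Fix $\epsilon>0$. By Lemma~\ref{lem:predict}, choose $r\ge1$ with $D_r(S_q)\le e^{-2J_q}+\epsilon$ for all $q$. Rational trigonometric polynomials are dense in $L^2$ of every probability measure on a Euclidean space. For each $q$, we can therefore fix an enumerated level-$r$ predictor $g^q$ whose entries are within mean square $\epsilon$ of the conditional means for $S_q$. Its lift belongs to $\mathcal G_a$ for all large $n$.

Let $s^q\in\R^{LB}$ contain the values of the $q$th source in the blocks. Let $y^q$ contain the values $w_q^\top(x_{bl}-\hat\mu)$, where $w_q\in\mathcal W$ is given by Lemma~\ref{lem:pilot}. Conditioning on the pilot sample shows that $\|y^q-s^q\|=o_p(\sqrt n)$.

For $y\in\R^{LB}$, let $\mathrm{res}_q(y)$ collect the residuals of $g^q$ after $\bO_r$ is applied to consecutive sub-blocks of length $L_r$. This map has a Lipschitz constant that does not depend on $n$. Let $\rho^q$ be the level-$a$ rotation of $s^q$ minus the lifted predictions computed from $y^q$. By the lifting property, there is an orthogonal matrix $\mathbf T$, the same for all $q$, such that
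\[
 \|\rho^q-\mathbf T\,\mathrm{res}_q(s^q)\|\le\|s^q-y^q\|+\|\mathrm{res}_q(y^q)-\mathrm{res}_q(s^q)\|=o_p(\sqrt n).
\]
The projection $\bC-\bP_j$ annihilates the predictions at stage $j$. Hence $n\beta^\top\Theta\beta\le\|\sum_q\beta_q\rho^q\|^2$ for every $\beta\in\R^Q$.

By the law of large numbers, the Gram matrix of the vectors $\mathrm{res}_q(s^q)/\sqrt n$ converges in probability. Its limiting diagonal entries are at most $e^{-2J_q}+2\epsilon$. Its limiting off-diagonal entries are at most $\epsilon$ in absolute value, because the sources are independent and each residual has mean at most $\sqrt\epsilon$ in absolute value. As $\epsilon$ was arbitrary,
\begin{equation}\label{eq:upper}
 P(\Theta\preceq\Theta_*+\epsilon\bI)\to1\quad\text{for every }\epsilon>0 .
\end{equation}

\emph{Lower bound.} Fix $q$ with $J_q<\infty$ and $0<u<e^{-2J_q}$. Under $P^{\{q\}}$ the $q$th coordinate is noise. By Theorem~\ref{thm:exact}, $(\bG-\bH)_{qq}/\bG_{qq}$ then has distribution function $F_1$. By Lemma~\ref{lem:tail}, $F_1(u)\le e^{-n\kappa}$ for some $\kappa>J_q$ and all large $n$. Lemma~\ref{lem:change} gives $P\{(\bG-\bH)_{qq}/\bG_{qq}\le u\}\to0$. Therefore $\Theta_{qq}\ge e^{-2J_q}-o_p(1)$. This also holds trivially when $J_q=\infty$.

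With probability tending to one, $\Theta_*+\epsilon\bI-\Theta$ is thus positive semidefinite, by \eqref{eq:upper}, and has trace at most $2Q\epsilon$. Hence $\Theta\pto\Theta_*$. The claims about eigenvalues and eigenvectors follow by applying the Weyl and Davis--Kahan inequalities to $\bG^{-1/2}\bH\bG^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Part (ii) is Lemma~\ref{lem:change} with $\mathcal I=\{k+1,\dots,Q\}$ and $\mathcal A_n=\{p_n^*\le e^{-n\kappa}\}$. For (i), Lemma~\ref{lem:tail} gives, for fixed $\epsilon$ and large $n$,
\[
 -\frac1n\log p_k\ge(1-\epsilon)\frac\nu n\sum_{q=k+1}^Q\Big\{-\frac12\log(1-\lambda_q)\Big\}-\frac{2mT}{\epsilon n}.
\]
By Theorem~\ref{thm:spectrum}, the right side tends in probability to $(1-\epsilon)\cJ_k$. The matching upper bound follows from (ii), which applies to $p_k$ by Theorem~\ref{thm:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
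Put $k=Q_\kappa$. Any rule as in the statement has $P_k(\widetilde Q>k)\le e^{-n\kappa}$, and $\kappa>\cJ_k$. Lemma~\ref{lem:change} gives $P(\widetilde Q>k)\to0$. By Theorem~\ref{thm:exact}, this applies to $\widehat Q_{\alpha_n}$. For $j<k$ we have $\cJ_j>\kappa$, so $P(p_j\le\alpha_n)\to1$ by Theorem~\ref{thm:optimal}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:spatial}}

We use the following case of Theorem~3.5 of \citet{pinelis}. If $z_\omega$ are fixed vectors in a Hilbert space, not all zero, and $\eta_\omega$ are independent fair signs, then
\begin{equation}\label{eq:pinelis}
 P\Big(\big\|\textstyle\sum_\omega\eta_\omega z_\omega\big\|^2\ge2t\sum_\omega\|z_\omega\|^2\Big)\le2e^{-t},\qquad t>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:spatial}(i)]
The cross-covariance of any two columns of $\bE$ is a convolution operator, so it commutes with every $\Pi_\omega$. The jointly Gaussian matrices $\Pi_\omega\bE$ are therefore independent.

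Condition on $\bS$, the signs and $\{\Pi_\omega\bE:\sigma_\omega=1\}$. This fixes $\bW$ and $\bK$. Let the columns of $\bA$ be an orthonormal basis of the kernel of $\MS^\top\bW$, which has codimension at most $k$. For $\sigma_\omega=-1$, the matrices
\[
 z_\omega=\bK^{1/2}\Pi_\omega\bX\bW\bA=\bK^{1/2}\Pi_\omega\bE\bW\bA
\]
are conditionally independent and symmetrically distributed. Eigenvalue interlacing gives
\[
 \sum_{q>k}\lambda_q(\bR)\le\tr(\bA^\top\bR\bA)=\Big\|\sum_\omega z_\omega\Big\|_F^2,
\]
and $\sum_\omega\|z_\omega\|_F^2\le\zeta$. Multiplying the $z_\omega$ by independent fair signs does not change their joint law. The claim follows from \eqref{eq:pinelis} with $t=\log(2/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spatial}(ii)]
\emph{Step 1: the data.} We may take $\mu=0$. Let $Y=\MS S+e$, with $e\sim N(0,\Psi)$ independent of $S$. Let $\Sigma$ and $\varphi$ be the covariance and characteristic function of $Y$.

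The empirical characteristic function, mean and second moments of the rows of $\bX$ have expectations converging to those of $Y$. Their variances are $O(\|\Cov(\operatorname{vec}\bE)\|/n)=o(1)$ by the Gaussian Poincar\'e inequality. Each $\Pi_\omega\bE$ is a Gaussian vector of dimension at most $2T$. A union bound therefore shows that, with probability tending to one,
\[
 \Lambda=\max_\omega\|\Pi_\omega\bX\|_F^2\le Cb_n=o(n).
\]
Center the columns of $\bX$, which changes neither $\bU$ nor $\bV$. By conditioning on $\bX$ and arguing along subsequences, we may treat $\bX$ as a deterministic sequence for which these limits hold.

\emph{Step 2: random signs produce Gaussian noise.} Let $z_i$ be the rows of $\sum_\omega\sigma_\omega\Pi_\omega\bX$. The rows of $\bV$ and $\bU$ are $v_i=(x_i+z_i)/2$ and $u_i=(x_i-z_i)/2$. We show that the empirical law of $(x_i,z_i)$ converges weakly, in probability, to the law of $(Y,Z)$, where $Z\sim N(0,\Sigma)$ is independent of $Y$.

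Fix $t,t'\in\R^T$. Put $f_i=\exp\{\mathrm i(t'^\top x_i+t^\top z_i)\}$ and $\bar f=n^{-1}\sum_if_i$. Let $y_\omega=\Pi_\omega\bX t$ and $a_\omega=\|y_\omega\|^2/n$. Then $\max_\omega a_\omega\to0$ and $\sum_\omega a_\omega\to t^\top\Sigma t$.

Since $y_\omega$ is a sinusoid, its square at site $i$ is $a_\omega\{1+\cos(2\omega\cdot i+\theta_\omega)\}$ for some phase $\theta_\omega$. The cosine is absent when $2\omega=0$. At most $2^\ell$ frequency pairs have the same double. By orthogonality, the mean square over sites of $\sum_\omega y_\omega(i)^2-\sum_\omega a_\omega$ is at most $2^\ell\sum_\omega a_\omega^2\to0$. Also, uniformly in $i$,
\[
 \E e^{\mathrm it^\top z_i}=\prod_\omega\cos y_\omega(i)=\exp\Big\{-\frac12\sum_\omega y_\omega(i)^2\Big\}+o(1).
\]
It follows that $\E\bar f\to\varphi(t')e^{-t^\top\Sigma t/2}$.

By Taylor's theorem, reversing $\sigma_\omega$ changes $\bar f$ by at most $2\|\Pi_\omega f\|\,\|y_\omega\|/n+2a_\omega$. Because $\sum_\omega\|\Pi_\omega f\|^2\le n$, the squares of these changes sum to $O(\max_\omega a_\omega)$. The Efron--Stein inequality shows that the variance of $\bar f$ tends to zero. This proves the claimed convergence.

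\emph{Step 3: the rank of the limit.} Let $\gamma$ be the standard normal law on $\R^T$. Then
\[
 n^{-2}\bR=\int r_n(t)r_n(t)^*\,\gamma(dt),\qquad r_n(t)=\frac1n\sum_iu_ie^{2\mathrm it^\top v_i}.
\]
The empirical second moment of the $u_i$ is bounded. Step 2 therefore gives
\[
 r_n(t)\pto r(t)=\tfrac12\E\big\{(Y-Z)e^{\mathrm it^\top(Y+Z)}\big\}
 =\frac1{2\mathrm i}\{\nabla\varphi(t)+\varphi(t)\Sigma t\}e^{-t^\top\Sigma t/2}.
\]
By bounded convergence, $n^{-2}\bR\pto\bR_\infty=\int rr^*\,d\gamma$.

Suppose $b^\top\bR_\infty b=0$. By continuity, $b^\top r(t)=0$ for all $t$. Taking $t=yb$ with $y\in\R$ shows that the characteristic function $\varphi_b$ of $b^\top Y$ solves $\varphi_b'(y)=-y\,(b^\top\Sigma b)\,\varphi_b(y)$. Thus $b^\top Y$ is Gaussian. Cram\'er's theorem and Assumption~\ref{as:image}(ii) give $\MS^\top b=0$. Hence $\bR_\infty$ has rank at least $Q$. There is then $c'>0$ such that, with probability tending to one, $\sum_{q>k}\lambda_q(\bR)\ge c'n^2$ for all $k<Q$. Finally,
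\[
 \zeta\le\Lambda\sum_\omega\tr(\Pi_\omega\bK)\le\Lambda\tr\bK=n\Lambda\le Cnb_n .
\]
Since $n/b_n\to\infty$, the result follows for any $c<c'/(2C)$.
\end{proof}

\end{document}
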